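# Nearly Tight Bounds on the Value of Additional Attributes in Online Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse linear regression (OSLR), an algorithm predicts from $b$ of $d$ attributes and then observes $b_0$ more. The known bounds on the minimax regret are polynomially far apart, and exponentially far apart for $b_0\le1$. For attributes in $[-1,1]$, sparsity $2\le b\le d/32$, every $b_0$, and horizons $T\ge\mathrm{poly}(d)$, we prove that the minimax regret is
$$d\sqrt{\frac{bT}{(b_0+1)(b+b_0)}}$$
up to logarithmic factors. Thus it decays as $1/\sqrt{b_0}$ until $b_0$ reaches the sparsity, and as $1/b_0$ afterwards.

## 1 Introduction

When attributes are expensive to measure, a learner must decide which to look at as well as how to weight them. In $(d,b,b_0)$-OSLR [4,8], it predicts $\hat y_t$ from $b$ attributes of $x_t\in\mathbb R^d$, and then receives $y_t$ and $b_0$ additional attributes. Its regret is
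$$\mathrm{Reg}(w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle w,x_t\rangle-y_t)^2,$$
where $w$ ranges over $\mathcal W_b=\{w:\|w\|_0\le b,\ \|w\|_2\le1\}$.

Foster, Kale and Karloff [8] proved that the problem is computationally hard, and gave an inefficient algorithm for $b_0\ge2$. Efficient algorithms exist under regularity assumptions; see [11] and its references.

Cao, Li, Liang, Xu and Zhang [4] studied the minimax regret without such assumptions. With $N=\binom db$, they proved the upper bounds $O(\frac d{b_0}\sqrt{T\ln N})$ for $b_0\ge2$ and $O(\sqrt{NT}\ln T)$ for $b_0\le1$. Both suppress powers of $\max_t\|x_t\|_2$. Using instances in $\{\pm1\}^d$, they also proved the lower bound $\Omega(\sqrt{dT/(b(b+b_0))})$ for algorithms whose predictions are linear. They conjectured that its factor $1/\sqrt b$ can be removed, and asked for better algorithms for $b_0=0$, $b_0=1$ and $b_0\ge2$.

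These results determine the exponent of $T$, but leave open the dependence on each of $d$, $b$ and $b_0$.

### 1.1 Main Results

We determine all three dependences for instances in $[-1,1]^d$, the class in which the lower bound of [4] is proved.

- We prove that every algorithm has regret $\tilde\Omega\big(d\sqrt{bT/((b_0+1)(b+b_0))}\big)$, even with nonlinear predictions and i.i.d. examples. This rate exceeds the one conjectured in [4] by the factor $\sqrt{bd/(b_0+1)}$.
- For $b_0\ge1$, we prove a matching upper bound. For $2\le b_0\le b$, it improves the rate of [4] by $\sqrt{b/b_0}$, even before counting their norm factors.
- For $b_0=0$, we prove the matching bound $\tilde O(d\sqrt T)$, which replaces $\binom db$ by $d^2$.

**Table 1.** Regret for $2\le b\le d/32$ and $T\ge d^{40}$. The last column is both an upper and a lower bound, up to logarithmic factors.

| Regime | Upper bound [4] | Lower bound [4] | This paper |
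|---|---|---|---|
| $b_0\le1$ | $\sqrt{NT}\ln T$ | $\sqrt{dT}/b$ | $d\sqrt T$ |
| $2\le b_0\le b$ | $\frac d{b_0}\sqrt{T\ln N}$ | $\sqrt{dT}/b$ | $d\sqrt{T/b_0}$ |
| $b_0>b$ | $\frac d{b_0}\sqrt{T\ln N}$ | $\sqrt{dT/(bb_0)}$ | $\frac d{b_0}\sqrt{bT}$ |

### 1.2 Technical Challenges

The lower bound hides a signal in the correlations between a small group of attributes and $\Theta(b)$ others. It has to overcome two obstacles.

First, a learner can usually test a group by inspecting only a few of its correlations. We therefore give every group correlations of the same strength. The best group is special only in that its signs form a word of a code that is hard to test. Such codes come from property testing [1,9]. We make the good supports correspond to codewords using the conflict graph of Feige et al. [7].

Second, a learner with large $b$ can usually afford to use many groups at once. We make whole groups almost redundant, so that this does not pay. As in additive secret sharing, a small part of a second group says little about its sum. Hence the $b_0$ additional attributes cannot exploit the redundancy to cancel noise.

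For the upper bound, we use minimax duality and the information-theoretic analysis of Thompson sampling [2,3,13]. A difference of two square losses is a product of two affine forms. We estimate one form with the help of the attributes used for prediction, and the other from additional attributes alone.

A direct analysis of this estimator loses a factor $\sqrt b$ on correlated attributes. We avoid the loss by chaining through posterior means of the comparator given Maurey sparsifications of it [12]. Quantization and chaining for Thompson sampling appear in [5,10], and the use of a noisy observation to bound a posterior covariance appears in [6].

## 2 Problem Setting

An adversary fixes examples $(x_t,y_t)\in[-1,1]^d\times[-1,1]$, $t\in[T]$. In round $t$, the algorithm uses its earlier observations and private randomness to choose $S_t,O_t\subseteq[d]$ with $|S_t|\le b$ and $|O_t|\le b_0$. It sees $x_t[S_t]$, predicts, and then sees $y_t$ and $x_t[O_t]$. As in the algorithms and the lower bound proof of [4], the two sets do not depend on the current example.

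Let $R^*$ be the minimax value of $\mathbb E\max_{w\in\mathcal W_b}\mathrm{Reg}(w)$. An algorithm is *linear* if $\hat y_t=\langle w_t,x_t\rangle$, where $w_t$ is supported on $S_t$ and is chosen together with it. Let $R^*_{\rm lin}\ge R^*$ be the minimax value over linear algorithms.

Throughout, $d\ge2$, $b+b_0\le d$, and
$$k=b+b_0,\qquad\kappa=b_0+1,\qquad V=\frac{d^2b}{\kappa k}\ge1.$$
We write $\mathrm{clip}$ for coordinatewise projection onto $[-1,1]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 Lower Bound on the Minimax Regret

**Theorem 1.** *Let $2\le b\le d/32$, $0\le b_0\le d-b$ and $T\ge d^{20}$. Then*
$$R^*=\Omega\left(\frac{\sqrt{VT}}{\ln T}\right),\qquad R^*_{\rm lin}=\Omega\left(\frac{\sqrt{VT}}{\ln d}\right).$$

The second bound concerns the algorithms treated in [4]. In the range of the theorem, it implies their conjectured bound $\Omega(\sqrt{dT/k})$ whenever $\kappa=O(bd/\ln^2d)$. This includes their regime $b_0=O(b\ln d)$.

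*Proof.* Steps 1–3 use Gaussian examples, and Step 4 makes them bounded.

**Step 1: Constructing the Instances**

Put
$$r=\min\{4\kappa,\lfloor b/2\rfloor\},\quad s=b-r,\quad G=\Big\lfloor\frac d{2r}\Big\rfloor,\quad q=\Big\lfloor\frac d{32s}\Big\rfloor,\quad\rho=1-\frac r{2b}.$$
Then $d\ge64$, $s\ge b/2$, $G\ge32$, $rG\ge d/4$ and $sq\ge d/64$.

Lemma 1 in the appendix supplies sets $D_1,\dots,D_s\subseteq[n]$ of size at most 4, the code
$$\mathcal C=\Big\{\big(\textstyle\prod_{i\in D_j}z_i\big)_{j\in[s]}:z\in\{\pm1\}^n\Big\},$$
and a coset $\mathcal C'$ at Hamming distance more than $s/10$ from $\mathcal C$. We use two kinds of attributes.

- There are $G$ groups of $r$ *hubs*. Let $u_g$ be the indicator vector of group $g$ divided by $\sqrt r$.
- There is a *leaf* $(j,l,a)$ for each $j\in[s]$, $l\in[q]$ and $a\in\{\pm1\}^{D_j}$. Let $\chi(a)=\prod_ia_i$.

These number at most $rG+16sq\le d$. The remaining attributes are identically zero and are ignored.

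Two distinct leaves *conflict* if they have the same $j$, or if their assignments disagree on a common index. Let $A$ be the adjacency matrix of this relation. Let $K$ be block diagonal, with blocks
$$K^{\rm hub}=I+\rho\sum_{g\ne g'}u_gu_{g'}^\top\succeq(1-\rho)I,\qquad K^{\rm leaf}=I+\frac A{4d}\succeq\frac34I.$$

An instance gives each group $g$ a word $c_g\in\{\pm1\}^s$ and locations $l_g\in[q]^s$. Define a vector $e_g$ on the leaves, and a matrix $E$, by
$$e_g(j,l,a)=c_{g,j}\,\chi(a)\,\mathbb I_{l=l_{g,j}},\qquad E=\sum_g(u_ge_g^\top+e_gu_g^\top).$$
In a *null* instance, all words lie in $\mathcal C'$. In an instance *planted at $h$*, the word $c_h$ lies in $\mathcal C$ instead.

Let $c_0=10^{-12}$ and $\theta=c_0d/\sqrt{\kappa kT}\le d^{-9}$. For $\vartheta\in[0,\theta]$, put $K_\vartheta=K-\vartheta E$. Since $K\succeq16I/d$ and $\|E\|_F\le d$, we have $K_\vartheta\succeq I/d$. The examples with parameter $\vartheta$ are i.i.d. copies of
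$$y\sim\mathcal N(0,1),\qquad x=\mu y+\xi,\qquad\xi\sim\mathcal N(0,K_\vartheta)\text{ independent of }y,$$
where $\mu_i=1/\sqrt r$ on hubs and $\mu_i=1/\sqrt b$ on leaves.

**Step 2: Identifying the Good Supports**

The least expected square loss of any function of $x[S]$ is
$$\mathrm{risk}_\vartheta(S)=\frac1{1+J_\vartheta(S)},\qquad J_\vartheta(S)=\mu[S]^\top K_\vartheta[S,S]^{-1}\mu[S].$$
It is attained by the linear predictor with weights $K_\vartheta[S,S]^{-1}\mu[S]/(1+J_\vartheta(S))$. Let $\mathrm{gap}_\vartheta(S)$ be the excess of $\mathrm{risk}_\vartheta(S)$ over its minimum among sets of size at most $b$.

Call $S$ *valid with group $g$* if it consists of group $g$ and $s$ leaves without conflicts. Such leaves contain exactly one leaf for each $j$, and their assignments extend to a single $z$. Hence their values $\chi(a)$ form a word of $\mathcal C$. Every word of $\mathcal C$, with every choice of locations, arises in this way. A valid set has $K[S,S]=I$ and $J_0(S)=J^*:=1+s/b$.

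We claim that every invalid $S$ with $|S|\le b$ has $J_0(S)\le J^*-d^{-2}$. Suppose $S$ contains a fraction $f_g$ of group $g$. Put $f=\sum_gf_g$ and $F=\sum_gf_g/(1-\rho f_g)$. By the Sherman–Morrison formula, the hubs contribute
$$\frac F{1+\rho F}\le\frac f{1+\rho(f-\max_gf_g)}$$
to $J_0(S)$.

Suppose the leaf set $L$ of $S$ has $m$ conflicting pairs. Apply the identity $(I+M)^{-1}=I-M+M(I+M)^{-1}M$ to $M=A[L,L]/(4d)$. Since degrees are at most $d$, the leaves contribute at most
$$\frac1b\Big(|L|-\frac{2m}{4d}+\frac43\cdot\frac{2md}{16d^2}\Big)=\frac1b\Big(|L|-\frac m{3d}\Big).$$
As $|L|\le s+r(1-f)$, we obtain the following lower bounds on $J^*-J_0(S)$.

- If $f<1$, it is at least $(1-f)(1-r/b)\ge1/(2r)$.
- If $f>1$, the hubs contribute at most $1+(1-\rho)(f-1)$. So it is at least $(f-1)r/(2b)\ge1/(2b)$.
- If $f=1$ and the hubs do not form one group, it is at least $\rho/(2r)$.
- Otherwise $|L|<s$ or $m\ge1$, and it is at least $1/(3bd)$.

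This proves the claim.

The resolvent identity gives $|J_\vartheta(S)-J_0(S)|\le\vartheta d^4\le d^{-5}$. Thus $J_\vartheta(S)\le3$ for $|S|\le b$, the best set is valid, and
$$\mathrm{gap}_\vartheta(S)\ge\frac1{32d^2}\qquad\text{for invalid }S.\tag{1}$$
On the best set, $K_\vartheta[S,S]\succeq I/4$. Its weight vector $w^*$ therefore has norm at most $2\sqrt{J_\vartheta}/(1+J_\vartheta)\le1$, so $w^*\in\mathcal W_b$.

If $S$ is valid with group $g$, the Neumann series gives
$$\Big|J_\vartheta(S)-J^*-\frac{2\vartheta}{\sqrt b}\sum_{i\in L}e_g(i)\Big|\le3\vartheta^2d^2.$$
The sum can equal $s$ if $c_g\in\mathcal C$, and is at most $0.9s$ if $c_g\in\mathcal C'$. Together with (1), this shows that in an instance planted at $h$,
$$\mathrm{gap}_\vartheta(S)\ge\frac{\vartheta\sqrt b}{320}\qquad\text{unless $S$ is valid with group }h.\tag{2}$$

**Step 3: Hiding the Planted Group**

Run any algorithm on examples with parameter $\theta$. We show that some instance satisfies
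$$\mathbb E\sum_t\mathrm{gap}_\vartheta(S_t)\ge\frac{\theta\sqrt b\,T}{2560}=\frac{c_0\sqrt{VT}}{2560}\qquad\text{for all }\vartheta\in[\theta/2,\theta].\tag{3}$$
Let $\mathbb P_0$ be the law of the interaction for a uniformly random null instance. Define $\mathbb P_h$ in the same way for instances planted at $h$. If the expected number of invalid $S_t$ under $\mathbb P_0$ exceeds $T/d^3$, then (1) gives (3). Assume it does not.

Let $\mathcal H_t$ and $\mathcal L_t$ be the hubs and leaves in $S_t\cup O_t$. The round reveals exactly $y_t$, $\xi_t[\mathcal H_t]$ and $\xi_t[\mathcal L_t]$. Define
$$\beta_{t,g}=u_g[\mathcal H_t]^\top K[\mathcal H_t,\mathcal H_t]^{-1}\xi_t[\mathcal H_t],\qquad W_g=\sum_t\beta_{t,g}^2|\mathcal L_t|.$$
Given the past and the chosen sets, the mean of $\sum_g\beta_{t,g}^2$ is at most $|\mathcal H_t|/(r\lambda_t)$, where $\lambda_t\ge1/d$ is the least eigenvalue of $K[\mathcal H_t,\mathcal H_t]$.

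If $S_t$ is valid, then $\lambda_t\ge1/6$. For $r=\lfloor b/2\rfloor$, this holds because $1-\rho\ge1/6$. For $r=4\kappa$, let $g_0$ be the group of $S_t$ and let $v$ be a unit vector on $\mathcal H_t$. At most $b_0$ of its coordinates lie outside $g_0$, so
$$\sum_{g\ne g_0}|\langle u_g,v\rangle|\le\sqrt{b_0/r}\le\tfrac12.$$
Write $v_0$ for its part in $g_0$ and $v'$ for the rest. The same estimate with the factor $\|v'\|_2$ retained gives
$$v^\top Kv\ge1-\|v_0\|_2\|v'\|_2-\|v'\|_2^2/4\ge1/4.$$

Valid rounds also have $|\mathcal H_t|\le r+b_0\le5\kappa$ and $|\mathcal L_t|\le k$. Each contributes at most $30\kappa k/r$ to the mean of $\sum_gW_g$. Each invalid round contributes at most $d^3/r$. Therefore
$$\frac1G\sum_g\mathbb E_0W_g\le\frac{31\kappa kT}{rG}\le\frac{124c_0^2d}{\theta^2}.$$

Put $\epsilon=10^{-18}$. Let $\mathcal E_g$ be the event that $2\theta^2W_g\le\epsilon sq$ and that at most $T/2$ rounds are valid with group $g$. By Markov's inequality, the first condition fails with probability at most $1/8$ on average over $g$. The second fails for at most one group. Hence some $h$ has $\mathbb P_0(\mathcal E_h)\ge3/4$.

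We transfer this event to $\mathbb P_h$. Given the instance, the past, the chosen sets and $\xi_t[\mathcal H_t]$,
$$\xi_t[\mathcal L_t]\sim\mathcal N\Big(-\theta\sum_g\beta_{t,g}e_g[\mathcal L_t],\ K[\mathcal L_t,\mathcal L_t]-M_t\Big),$$
where $M_t=\theta^2E[\mathcal L_t,\mathcal H_t]K[\mathcal H_t,\mathcal H_t]^{-1}E[\mathcal H_t,\mathcal L_t]$.

Consider the surrogate interaction in which $M_t$ is deleted. Since $\|M_t\|_F\le\theta^2d^3$ and $K^{\rm leaf}\succeq\frac34I$, this costs at most $2\theta^4d^6$ in KL divergence per round. By the chain rule and Pinsker's inequality, the true and surrogate interactions are within total variation distance $d^{-5}$.

A tester in the sense of Lemma 2, with hidden input $(c_h,l_h)$, can simulate the surrogate exactly. It draws the labels, the hub noise and the parameters of the other groups itself. In each round it does the following.

1. For each $(j,l,a)\in\mathcal L_t$, it makes the query $(j,l,-\sqrt2\,\theta\beta_{t,h}\chi(a))$ and divides the answer by $\sqrt2$.
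2. It adds the known means due to the other groups.
3. It adds independent Gaussian noise of covariance $K[\mathcal L_t,\mathcal L_t]-I/2$.

The total cost is $2\theta^2W_h$. The tester halts and rejects before its cost would exceed $\epsilon sq$, and it accepts exactly on $\mathcal E_h$. Lemma 2 gives
$$\mathbb P_h(\mathcal E_h)\ge\tfrac34-\tfrac18-2d^{-5}\ge\tfrac12.$$
So in expectation at least $T/4$ rounds are not valid with group $h$. Now (2) gives (3).

**Step 4: Making the Examples Bounded**

Write $z_t=(x_t,y_t)$. Each coordinate is a centered Gaussian of variance at most 2.

*Arbitrary algorithms.* We may assume $|\hat y_t|\le1$. Let $\sigma^2=40\ln T$, and feed the algorithm the examples $\mathrm{clip}(z_t/\sigma)$. Predicting $\sigma\hat y_t$ defines an algorithm for the Gaussian examples. By Step 2, its expected regret against $w^*$ is at least the left side of (3) with $\vartheta=\theta$.

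This regret is $\sigma^2$ times the regret on the bounded examples unless some entry is clipped. Clipping occurs with probability at most $2(d+1)Te^{-\sigma^2/4}\le T^{-8}$. By Cauchy–Schwarz, that event changes the expectations by $O(T^{-2})$. The first bound follows.

*Linear algorithms.* Here the loss depends only on second moments, so we can clip earlier and repair the error. Let $\sigma^2=400\ln d$ and $\bar z=\sigma\,\mathrm{clip}(z/\sigma)$. Define
$$\Sigma_\vartheta=\mathbb E_\vartheta zz^\top,\qquad\Delta_\vartheta=\mathbb E_\vartheta[zz^\top-\bar z\bar z^\top].$$
Since $\mathbb P(\bar z\ne z)\le d^{-98}$ and $\mathbb E\|z\|_2^8\le d^6$, we have $\mathbb E_\vartheta\|zz^\top-\bar z\bar z^\top\|^2\le d^{-40}$. The score with respect to $\vartheta$ has variance
$$\tfrac12\|K_\vartheta^{-1/2}EK_\vartheta^{-1/2}\|_F^2\le d^4.$$
Differentiating in $\vartheta$ and using Cauchy–Schwarz gives $\|\Delta_\theta-\Delta_0\|\le\theta d^{-18}$. Also $\|\Delta_0\|\le d^{-20}$. Finally, $K_\vartheta\succeq I/d$ and $\|\mu\|_2^2\le d$ imply $\Sigma_\vartheta\succeq d^{-3}I$.

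The matrix $\Delta_0+d^{-2}\Sigma_0$ is thus positive semidefinite, has trace at most 1, and does not depend on the instance. By its spectral decomposition, it is the second moment of a random vector $z'$ in the unit ball.

In each round, feed the algorithm $\bar z/\sigma$ or an independent $z'/\sigma$, with probability $1/2$ each. These examples are bounded. They can be simulated from Gaussian observations of the same attributes, so (3) applies. With $\vartheta=\theta/(1+d^{-2})$, their second moment is
$$\frac{1+d^{-2}}{2\sigma^2}(\Sigma_\vartheta+\Xi),\qquad\text{where }\pm\Xi\preceq\theta d^{-15}\Sigma_\vartheta.$$
Since $\mathrm{risk}_\vartheta\le1$, the expected regret of a linear algorithm is at least
$$\frac{1+d^{-2}}{2\sigma^2}\,\mathbb E\sum_t\big(\mathrm{gap}_\vartheta(S_t)-2\theta d^{-15}\big).$$
The second bound follows from (3). ∎

## 4 A Matching Upper Bound for $(d,b,b_0)$-OSLR with $b_0\ge1$

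We first reduce to a Bayesian problem. Round all entries of the examples to multiples of $1/(dT)$. This changes the cumulative loss of any $w\in\mathcal W_b$ by $O(1)$, whether or not its predictions are clipped. Fix a best comparator $w^*$ for each of the finitely many rounded sequences.

A learner that chooses one of these comparators and a set $O_t$ from its rounded history has finitely many pure strategies. By von Neumann's minimax theorem, it suffices to bound the expected regret for every known prior on rounded sequences. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$, including the learner's earlier random draws.

**Algorithm 1** (given a prior). Let $m=\lceil b_0/2\rceil$. For $t=1,\dots,T$:

1. Draw $w_t$ from the posterior law of $w^*$, and set $S_t=\mathrm{Supp}(w_t)$.
2. Independently, draw a uniform set $O'_t\subseteq[d]$ of size $\lfloor b_0/2\rfloor$ and i.i.d. uniform indices $j_1,\dots,j_m\in[d]$.
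3. Predict $\hat y_t=\mathrm{clip}\langle w_t,x_t\rangle$.
4. Observe $y_t$ and the attributes in $O_t=O'_t\cup\{j_1,\dots,j_m\}$.

**Theorem 2.** *For all $b\ge1$, $1\le b_0\le d-b$ and $T\ge1$,*
$$R^*=O\left(\sqrt{VT\ln d}\,\ln(2b)+d^{18}\ln^3(dT)\right).$$
*If $b(b_0+1)\le d$, the same bound holds for $R^*_{\rm lin}$.*

The first term dominates for $T\ge d^{40}$, so Theorems 1 and 2 match up to logarithmic factors. For linear algorithms with $b(b_0+1)\le d$, they match within $O(\ln^{5/2}d)$, uniformly over these horizons.

The proof explains the factorization
$$V=\frac{bd}{b+b_0}\cdot\frac d{b_0+1}.$$
The two factors are the costs of estimating the two affine forms in a loss difference. The attributes used for prediction help with only the first.

## 5 A Matching Upper Bound for $(d,b,b_0)$-OSLR with $b_0=0$

Without additional attributes, we use Algorithm 1 with $O_t=\emptyset$ and no clipping. The loss is a combination of $O(d^2)$ monomials, and each monomial is observed whenever $S_t$ contains its attributes.

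**Theorem 3.** *For $b_0=0$ and all $b,T\ge1$,*
$$R^*\le R^*_{\rm lin}=O\left(d\sqrt{T\ln(2b)\ln d}\right).$$

Here $V=d^2$, so this matches Theorem 1. In the range of Table 1, a single additional attribute can therefore improve the regret by at most logarithmic factors.

## 6 Discussion

Our lower bounds concern bounded attributes. The upper bounds also hold on the unit Euclidean ball, but we do not claim that they are tight there. They are information-theoretic and do not give efficient algorithms.

We have not optimized the logarithmic factors or the polynomial thresholds on $T$. We also leave open the range $b>d/32$, and whether it helps to let the choice of attributes depend on values seen earlier in the same round.

# Appendix

## A. Preliminaries and Technical Lemmas

### A.1 A Code and a Distant Coset

The following is a standard consequence of random sparse parity checks [9].

**Lemma 1.** *For every $s\ge1$, there are $n\le s/2$, sets $D_1,\dots,D_s\subseteq[n]$ of size at most 4, and a coset $\mathcal C'$ of the associated code $\mathcal C$, with the following properties. The distance between $\mathcal C$ and $\mathcal C'$ exceeds $s/10$. Any $\lfloor s/1000\rfloor$ coordinates of a uniform word from either set are independent uniform signs.*

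*Proof.* Let $n=\lfloor s/2\rfloor$. If $s<1000$, take all $D_j$ empty. Otherwise, let $D_j$ contain the indices that appear an odd number of times among four independent uniform draws from $[n]$.

The product of $m$ given coordinates is a uniform sign unless their $4m$ draws split into equal pairs. That event has probability at most $(4m/n)^{2m}$. Since $n\ge s/3$,
$$\sum_{1\le m\le s/1000}\binom sm\Big(\frac{4m}n\Big)^{2m}\le\sum_{1\le m\le s/1000}\Big(\frac{144em}s\Big)^m\le\sum_{m\ge1}0.4^m<1.$$
So some choice has the required independence, and every coset inherits it.

A Hamming ball of radius $s/10$ has at most $2^{0.47s}$ points, while $|\mathcal C|\le2^{s/2}$. Some word therefore lies outside all these balls around codewords. Take its coset. ∎

### A.2 Testing with Noisy Queries

A *tester* has a hidden input $c\in\{\pm1\}^s$ and independent uniform locations $l_1,\dots,l_s\in[q]$. It may randomize, and it makes a bounded number of adaptive queries. The query $(j,l,\beta)$ costs $\beta^2$ and returns $\beta c_j\mathbb I_{l=l_j}$ plus independent $\mathcal N(0,1)$ noise.

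**Lemma 2.** *Let $\epsilon=10^{-18}$. If the total cost never exceeds $\epsilon sq$, then the acceptance probabilities for $c$ uniform in $\mathcal C$ and for $c$ uniform in $\mathcal C'$ differ by at most $1/8$.*

*Proof.* Include the tester's randomness in the transcript. Let $\mathbb U$ be its law when $c$ is uniform in $\{\pm1\}^s$. Put
$$m_j=\mathbb E_{\mathbb U}[c_j\mid\text{transcript}],\qquad M=\sum_j|m_j|.$$

We first bound $\mathbb E_{\mathbb U}M$. Let $a=\epsilon^{2/3}$ and fix $j$. Cut the transcript just before the cost spent on index $j$ would exceed $aq$. Let $\mathbb Q$ be the law of the cut transcript when queries to $j$ return pure noise.

The KL divergence from $\mathbb Q$ to the law given $(c_j,l_j)$ is half the expected cost spent on $(j,l_j)$ under $\mathbb Q$. Its average over $l_j$ is at most $a/2$. By convexity and Pinsker's inequality, the laws given $c_j=1$ and $c_j=-1$ are within total variation distance $\sqrt a$.

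This distance equals the expected absolute posterior mean of $c_j$ given the cut transcript. That mean is $m_j$ unless a cut occurs, and cuts occur for at most $\epsilon s/a$ indices. Hence
$$\mathbb E_{\mathbb U}M\le s(\sqrt a+\epsilon/a)=2\epsilon^{1/3}s.$$

The likelihood of a transcript factors over the pairs $(c_j,l_j)$. Its density given $c$, relative to $\mathbb U$, is therefore $\prod_j(1+c_jm_j)$. Let $Z$ be the average of this density over $\mathcal C$, or over $\mathcal C'$.

Put $p=\lfloor s/1000\rfloor+1$. By Lemma 1, the terms of degree $1,\dots,p-1$ vanish in the average. Thus
$$|Z-1|\le\sum_{i\ge p}\frac{M^i}{i!}\le\sum_{i\ge p}\Big(\frac{eM}p\Big)^i.$$
If $eM/p\le1/2$, this gives $(1-Z)_+\le2eM/p$. Otherwise the same inequality follows from $Z\ge0$.

Each of the two transcript laws is consequently within total variation distance $\mathbb E_{\mathbb U}(1-Z)_+\le4000e\,\epsilon^{1/3}<1/16$ of $\mathbb U$. ∎

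### A.3 Learning One Monomial

Set $w^*_0=-1$ and $x_{t,0}=y_t$. The loss $\ell_t(w)=(\langle w,x_t\rangle-y_t)^2$ then satisfies
$$\ell_t(w^*)=\sum_{i,j=0}^dw_i^*w_j^*x_{t,i}x_{t,j}.$$
Norms and inner products still refer to coordinates $1,\dots,d$. Let $\psi(p)=p\ln(1/p)$. The next lemma adapts the coordinate-entropy argument of [3].

**Lemma 3.** *Let $\phi\in[0,1]$ be a function of $w^*$ that vanishes when $w_i^*w_j^*=0$. Under Algorithm 1, for every round $u$,*
$$\mathbb E_u\sum_{t\ge u}\mathrm{Cov}_t(\phi,x_{t,i}x_{t,j})^2\le2\psi(\mathbb E_u\phi).$$

*Proof.* Write $p_t=\mathbb E_t\phi$, and let $C_t$ be the covariance. If $p_t=0$, then $C_t=0$. Otherwise, tilt $\mathbb P_t$ by $\phi/p_t$. This shifts the mean of $x_{t,i}x_{t,j}\in[-1,1]$ by $C_t/p_t$, and leaves the learner's draws unchanged.

Those draws are independent of the example given the history, and they reveal the monomial with probability at least $p_t$. By Pinsker's inequality, the KL divergence from the tilted law of the round's observation to its original law is at least $p_t(C_t/p_t)^2/2$.

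The likelihood ratio of these laws is $p_{t+1}/p_t$. Therefore
$$\frac{C_t^2}2\le\mathbb E_t\Big[p_{t+1}\ln\frac{p_{t+1}}{p_t}\Big]=\psi(p_t)-\mathbb E_t\psi(p_{t+1}).$$
Summing over $t$ proves the lemma. ∎

## B. Proof of Theorem 2

Let $\mathbb E_t^\otimes$ denote expectation when $w^*$, together with the auxiliary variables generated from it below, is made independent of $(x_t,y_t)$. Both sides keep their posterior marginals, and the learner's draws are independent of both. Put
$$\mathcal D_t[F]=\mathbb E_t^\otimes F-\mathbb E_tF,\qquad\Gamma_t=\mathbb E_t^\otimes\big(|\langle w^*,x_t\rangle|-1\big)_+^2.$$
For $|y|\le1$, we have $(\mathrm{clip}f-y)^2\le(f-y)^2-(|f|-1)_+^2$. The conditional expected regret in round $t$ is therefore at most
$$\mathcal D_t[\ell_t(w^*)]-\Gamma_t.\tag{4}$$

### B.1 Removing Rare Attributes

Let $P_{t,i}=\mathbb P_t(w_i^*\ne0)$ and $\gamma=d^{-7}$. Attribute $i$ becomes *rare* at the first time $\tau_i$ with $P_{\tau_i,i}<\gamma$, and it stays rare. Let $B_t$ indicate that $\mathrm{Supp}(w^*)$ contains no attribute that is rare at time $t$. Put $w'_t=B_tw^*$.

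Order the attributes by $\tau_i$, breaking ties by index. Let $\mathcal A_l$ be the event that $l$ is the first element of $\mathrm{Supp}(w^*)$ in this order. Then
$$\ell_t(w^*)-\ell_t(w'_t)=\sum_{l:\tau_l\le t}\ \sum_{(i,j)\ne(0,0)}\mathbb I_{\mathcal A_l}\,w_i^*w_j^*\,x_{t,i}x_{t,j}.$$
Given the history at time $\tau_l$, each of $\mathbb I_{\mathcal A_l}(w_i^*w_j^*)_\pm$ is a function of $w^*$ with mean at most $\gamma$. Apply Lemma 3 from that time, followed by Cauchy–Schwarz. This gives
$$\mathbb E\sum_t\mathcal D_t[\ell_t(w^*)-\ell_t(w'_t)]\le2d(d+1)^2\sqrt{2T\psi(\gamma)}=O(\sqrt T).\tag{5}$$

### B.2 A Chain of Sparsifications

Given $w^*$, let $a_i=\lceil\sqrt b\,|w_i^*|\rceil$. For each $i\in\mathrm{Supp}(w^*)$, let
$$Z=\mathrm{sign}(w_i^*)\frac{2\sqrt b}{a_i}\,\mathbf e_i\qquad\text{with probability }\frac{|w_i^*|a_i}{2\sqrt b},$$
where $\mathbf e_i$ is the $i$-th basis vector. These probabilities sum to at most $(\sqrt b\|w^*\|_2^2+\|w^*\|_1)/(2\sqrt b)\le1$. Let $Z=0$ otherwise. Then
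$$\mathbb E[Z\mid w^*]=w^*,\qquad\mathbb E[ZZ^\top\mid w^*]\preceq2\,\mathrm{diag}(\mathbb I_{w_i^*\ne0}).$$

For $n\ge0$, let $\Phi_n$ be the average of $2^n$ conditionally independent copies of $Z$, and let $\Phi_{-1}=0$. Given $w^*$, these variables are independent of the examples and the history.

The vector $\Phi_n$ is determined by at most $\min\{2^n,b\}$ distinct nonzero samples and their multiplicities. Each sample has at most $2d^2$ nonzero values. Its entropy therefore satisfies
$$\mathrm H(\Phi_n)\le\min\{2^n,b\}\ln(3d^22^n).\tag{6}$$

Fix $t$. Define $\bar w_{-1}=0$ and $\bar w_n=\mathbb E_t[w'_t\mid\Phi_n,B_t]$. These vectors vanish on rare attributes, and satisfy $\|\bar w_n\|_2\le1$ and $\|\bar w_n\|_1\le\sqrt b$.

The conditional mean estimates $w'_t$ at least as well as $B_t\Phi_n$ in every direction. Hence, for each fixed $v\in\mathbb R^d$,
$$\mathbb E_t\langle w'_t-\bar w_n,v\rangle^2\le2^{1-n}\sum_iP_{t,i}v_i^2.\tag{7}$$
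For $n=-1$, this follows from Cauchy–Schwarz.

Let $\bar n=\lceil\log_2(d^3T^2)\rceil$. By (7), $\mathbb E_t\|w'_t-\bar w_{\bar n}\|_2\le\sqrt2/(dT)$. The loss is $4d$-Lipschitz on the unit ball, and $\mathcal D_t[\ell_t(0)]=0$. Thus
$$\mathcal D_t[\ell_t(w'_t)]\le\sum_{n=0}^{\bar n}\mathcal D_t[F_n]+O(1/T),\tag{8}$$
where
$$F_n=\ell_t(\bar w_n)-\ell_t(\bar w_{n-1})=\langle\bar w_n-\bar w_{n-1},x_t\rangle\big(\langle\bar w_n+\bar w_{n-1},x_t\rangle-2y_t\big).$$

### B.3 Analyzing One Link

Let $\pi_i=\mathbb P_t(i\in S_t\cup O'_t)\ge\max\{P_{t,i},\lfloor b_0/2\rfloor/d\}$. Define
$$\tilde x_i=\frac{x_{t,i}}{\pi_i}\mathbb I_{i\in S_t\cup O'_t},\qquad\hat x=\frac dm\sum_{l=1}^mx_{t,j_l}\mathbf e_{j_l},$$
with $\tilde x_i=0$ for rare $i$. These two estimators use independent draws. Hence
$$\hat F_n=\langle\bar w_n-\bar w_{n-1},\tilde x\rangle\big(\langle\bar w_n+\bar w_{n-1},\hat x\rangle-2y_t\big)$$
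has the same mean as $F_n$ under both $\mathbb E_t$ and $\mathbb E_t^\otimes$. Its two factors are bounded in absolute value by $2\sqrt b/\gamma$ and $4d$. So $|\hat F_n|\le\Lambda:=8d^{3/2}/\gamma$.

Under $\mathbb E_t^\otimes$, the vector $\tilde x$ is independent of the $\bar w_n$. By (7), the first factor has second moment at most
$$12\cdot2^{-n}\sum_{i\text{ not rare}}\frac{P_{t,i}}{\pi_i}\le72\cdot2^{-n}\,\frac{bd}k.$$
Here we bound the sum by $d$ if $b_0\le b$, and by $bd/\lfloor b_0/2\rfloor$ otherwise.

Put $\zeta_n=(|\langle\bar w_n,x_t\rangle|-1)_+$. Averaging the square of the second factor over $j_1,\dots,j_m$ gives at most
$$(4+\zeta_n+\zeta_{n-1})^2+\frac{4d}m\le\frac{52d}m+3\zeta_n^2+3\zeta_{n-1}^2.\tag{9}$$
By Jensen's inequality, $\mathbb E_t^\otimes\zeta_n^2\le\Gamma_t$. We multiply the term $52d/m$ by the second moment of the first factor, and the other two terms by its largest possible square. Since $m\ge\kappa/4$, this gives
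$$\mathbb E_t^\otimes\hat F_n^2\le C\,2^{-n}V+\Lambda^2\Gamma_t\tag{10}$$
for a universal constant $C$.

Let $I_{t,n}$ be the mutual information under $\mathbb P_t$ between $\Psi_{t,n}=(\Phi_{n-1},\Phi_n,B_t)$ and the observation of round $t$, including the learner's draws. The estimator $\hat F_n$ is a function of these two variables. For $0<\eta\le1/\Lambda$, the Donsker–Varadhan inequality and $e^{-v}\le1-v+v^2$ on $[-1,1]$ give
$$-\eta\,\mathbb E_t\hat F_n\le I_{t,n}+\ln\mathbb E_t^\otimes e^{-\eta\hat F_n}\le I_{t,n}-\eta\,\mathbb E_t^\otimes\hat F_n+\eta^2\,\mathbb E_t^\otimes\hat F_n^2.$$
With (10), this becomes
$$\mathcal D_t[F_n]\le\frac{I_{t,n}}\eta+C\eta\,2^{-n}V+\eta\Lambda^2\Gamma_t.\tag{11}$$

### B.4 Summing the Links

Write $\mathrm H_t$ for entropy under $\mathbb P_t$. Then
$$I_{t,n}=\mathrm H_t(\Psi_{t,n})-\mathbb E_t\mathrm H_{t+1}(\Psi_{t,n}).$$
Given the history before round $t+1$, the variable $B_{t+1}$ is determined by $B_t$ and the indicators $\mathbb I_{w_i^*\ne0}$ of the newly rare attributes. The same holds for $B_1$, with $B_0=1$.

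Each such indicator has entropy at most $\gamma\ln(e/\gamma)\le1/d$, and each attribute becomes rare at most once. Telescoping and using (6),
$$\mathbb E\sum_tI_{t,n}\le\mathrm H(\Phi_{n-1})+\mathrm H(\Phi_n)+1\le H_n:=C'\min\{2^n,b\}(n+\ln d).$$

In (11), choose
$$\eta_n=\min\left\{\sqrt{\frac{2^nH_n}{VT}},\ \frac1{(\bar n+1)\Lambda^2}\right\}.$$
The terms $\eta_n\Lambda^2\Gamma_t$ sum over $n$ to at most $\Gamma_t$, which is cancelled by the gain from clipping in (4). By (4), (5), (8) and (11), the expected regret is
$$O\left(\sqrt T+\sqrt{VT}\sum_{n=0}^{\bar n}\sqrt{2^{-n}H_n}+(\bar n+1)\Lambda^2\sum_{n=0}^{\bar n}H_n\right).$$
In the first sum, each term with $2^n\le b$ is $O(\sqrt{\ln d})$, and so is the total of the remaining terms. The last summand is $O(d^{18}\ln^3(dT))$. This proves the bound on $R^*$.

Finally, suppose $b\kappa\le d$. Since $\zeta_n^2\le b$, the right side of (9) is $O(d/\kappa)$. Then (10) holds without the term in $\Gamma_t$, so clipping is unnecessary. This proves the bound on $R^*_{\rm lin}$. ∎

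## C. Proof of Theorem 3

Let $\bar n=\lceil\log_2b\rceil$. The *level* of a pair $(i,j)\in\{0,\dots,d\}^2$ is the largest $n\le\bar n$ with $|w_i^*w_j^*|\le2^{-n}$. For $\alpha=(i,j,n,\pm)$, put
$$\phi_\alpha=2^n(w_i^*w_j^*)_\pm\,\mathbb I_{(i,j)\text{ has level }n}\in[0,1].$$
There are $Q=2(d+1)^2(\bar n+1)$ such indices, and
$$\ell_t(w^*)=\sum_\alpha\pm2^{-n}\phi_\alpha x_{t,i}x_{t,j}.$$
By Cauchy–Schwarz and Lemma 3, the expected regret is at most
$$\mathbb E\sum_{t,\alpha}2^{-n}\big|\mathrm{Cov}_t(\phi_\alpha,x_{t,i}x_{t,j})\big|\le\sqrt{2TQ\sum_\alpha4^{-n}\psi(\mathbb E\phi_\alpha)}.$$

A pair of level $n$ has $2^{-n}\le2|w_i^*w_j^*|+1/b$. Therefore
$$\sum_\alpha4^{-n}\phi_\alpha\le2(1+\|w^*\|_2^2)^2+\frac{(1+\|w^*\|_1)^2}b\le12.$$
Since $\psi(p)\le p\ln Q+1/Q$, the expected regret is at most
$$\sqrt{2TQ(12\ln Q+1)}=O\left(d\sqrt{T\ln(2b)\ln d}\right).$$
The minimax reduction of Section 4 completes the proof. ∎
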